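# Nonparametric Differential Network Analysis with Dense Baseline Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D-trace loss estimates a sparse difference of two precision matrices without estimating either of them. Outside the Gaussian model, that difference need not describe the change in conditional dependence. We consider two pairwise Markov random fields on $p$ discrete or continuous variables. The node potentials are unknown, and the pair potentials are unknown functions built from bounded kernels with polynomial covering numbers. Both networks may be complete graphs, and they differ at $s$ nodes. We assume that the interaction operators and the susceptibilities are bounded, and that each univariate marginal of the second group has a bounded density with respect to that of the first. If every changed edge has strength at least $\theta$, convex programs recover the changed edges exactly from $\theta^{-\kappa}s\log p$ observations of the first group and $\theta^{-\kappa}\log p$ of the second, where $\kappa$ depends only on the assumed bounds. The two joint distributions may be nearly mutually singular. Under these assumptions the exponent of $s$ cannot be lowered: for every $a<1$ there is a $\theta>0$ for which $s^a$ observations of the first group are insufficient, however large the second group is.

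## 1. Introduction

The interactions among genes, proteins or mutations are often studied through the way they change between two conditions (Ideker & Krogan, 2012). Suppose that we have $n_X$ independent copies of $X=(X_1,\ldots,X_p)$ from one group and, independently, $n_Y$ copies of $Y=(Y_1,\ldots,Y_p)$ from another. The differential network consists of the pairs of variables whose conditional dependence, given all the others, differs between the groups. It can be sparse even when the individual networks are too dense to be estimated.

For Gaussian data the differential network is the support of $\Delta^*=\Sigma_Y^{-1}-\Sigma_X^{-1}$, and the individual networks are eliminated by the identity
$$\Sigma_X-\Sigma_Y=\Sigma_Y\Delta^*\Sigma_X. \tag{1}$$
This identity underlies the estimator of Zhao et al. (2014) and the lasso penalized D-trace loss of Yuan et al. (2017). Xu & Gu (2016) treated transformed elliptical data, and Zhao et al. (2024) obtained minimax rates under further conditions. The theory of Yuan et al. allows non-Gaussian tails, but its target remains $\Delta^*$. For categorical variables or nonlinear interactions, $\Delta^*$ can be nonzero at pairs whose interaction has not changed.

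Nonparametric and semiparametric graphical models can be fitted to each group separately if both networks are sparse (Sun et al., 2015; Yang et al., 2018). For dense networks, the main approach is to fit the ratio of the two joint densities (Fazayeli & Banerjee, 2016; Liu et al., 2017; Kim et al., 2021). Its guarantees require the ratio to be bounded or to have light tails. Yet if $s/2$ disjoint edges of weight $\theta$ are added to independent random signs, the ratio has second moment $(1+\tanh^2\theta)^{s/2}$. These guarantees therefore do not give a sample size polynomial in $s$ for changes of fixed size. Gangrade et al. (2020) showed that detecting a sparse change in an Ising model can be as hard as learning the whole model. They asked which further assumptions would make the sparsity of the change useful.

In this paper we show that direct estimation is possible for nonparametric pairwise models with bounded interaction and bounded susceptibility. Overlap is required only of the univariate marginals. For changes of fixed size, order $s\log p$ observations from the first group and order $\log p$ from the second suffice. We also show that the exponent of $s$ is optimal over this class, and that exponentially many observations are needed if the baseline is not required to be pairwise. The main step is an inequality that takes the place of (1).

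Section 2 gives the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Methods

### 2.1. The model and the loss function

Variable $k$ takes values in a measurable space $\mathcal X_k$ with a known feature map $t_k:\mathcal X_k\to\mathcal H_k$, where $\mathcal H_k$ is a separable Hilbert space and $|t_k|\le1$. Write $t(x)=\{t_1(x_1),\ldots,t_p(x_p)\}\in\mathcal H=\oplus_k\mathcal H_k$. For $v\in\mathcal H$ let $\|v\|_q=(\sum_k|v_k|^q)^{1/q}$, $\|v\|_\infty=\max_k|v_k|$ and $|v|=\|v\|_2$. For operators, $\|\cdot\|$ is the operator norm.

Given a product probability measure $\mu=\otimes_k\mu_k$ and a bounded self-adjoint operator $J=(J_{jk})$ on $\mathcal H$ with zero diagonal blocks, define
$$P_{J,\mu}(dx)\propto\exp\{\langle t(x),Jt(x)\rangle/2\}\,\mu(dx).$$
The potential of the pair $(j,k)$ is $\langle t_j(x_j),J_{jk}t_k(x_k)\rangle$. Indicator features give arbitrary potentials for categorical variables. On $[0,1]$ one may take $t_k(u)=1_{[0,u]}\in L^2[0,1]$. This gives, up to main effects, every potential with a square-integrable mixed derivative, and $J_{jk}$ is the integral operator whose kernel is that derivative. Variables of different types may be mixed.

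Let $X\sim P_{J_X,\mu^X}$, $Y\sim P_{J_Y,\mu^Y}$ and $\Delta=J_Y-J_X$. We assume that there is an unknown set $S$ of at most $s$ nodes such that $\mu_k^X=\mu_k^Y$ for $k\notin S$, and $\Delta_{jk}=0$ unless $j,k\in S$. Let $d\ge1$ bound the number of nonzero blocks in each row of $\Delta$. The targets are the functions
$$\delta_{jk}(u,v)=\langle t_j(u),\Delta_{jk}t_k(v)\rangle .$$
Let $\nu_k^X$ and $\nu_k^Y$ be the laws of $X_k$ and $Y_k$. Main effects can be absorbed into the node potentials, so we measure a function $f$ on $\mathcal X_j\times\mathcal X_k$ by
$$\|f\|_*^2=\inf_{f_1,f_2}\iint\{f(u,v)-f_1(u)-f_2(v)\}^2\,\nu_j^Y(du)\,\nu_k^Y(dv).$$

To construct a loss, fix a node $i$ and two values $u,u_0\in\mathcal X_i$. Draw $x$ and $x'$ independently from the conditional laws given $x_i=u$ and $x_i'=u_0$. Let $Z$ be $\{t(x)-t(x')\}/2$ with its $i$th block set to zero. Then $E\exp(-\langle w,Z\rangle)$ is minimized at
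$$\omega=J_{\cdot i}\{t_i(u)-t_i(u_0)\}, \tag{2}$$
whatever the node potentials are. This is a two-sample form of the interaction screening loss of Vuffray et al. (2016).

The vector $\omega$ may be dense, and we do not estimate it. Instead, a penalized fit $\hat w$ in the first group leaves a residual $\omega_X-\hat w$ whose additive function has little covariance with any single variable. We shall prove that it keeps this property in the second group. The fit can therefore serve as an offset for estimating $\omega_Y-\omega_X$. Offsets are familiar in transfer learning (Bastani, 2021; Li et al., 2022), where the first fit is required to be accurate.

### 2.2. Algorithm

Fix $0<\varepsilon<1$ and $\lambda>0$. We replace the exponential by the positive convex function $\ell$ with
$$\ell(0)=\ell'(0)=1,\qquad \ell''(z)=\min\{\max(e^z,\varepsilon),1/\varepsilon\},$$
and we replace exact conditioning by slicing, as in Li (1991). Partition each $\mathcal X_i$ into at most $N$ cells on which $t_i$ has diameter at most $\varepsilon^{15}$.

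**Algorithm 1.** For each node $i$:

(a) Keep the cells that contain at least $\varepsilon n_Y/N$ of the observed values of $Y_i$. Let $A_0$ be a cell containing the most values.

(b) For each kept cell $A\ne A_0$ and each group, pair the observations whose $i$th coordinate lies in $A$ with those whose $i$th coordinate lies in $A_0$, in order of appearance. Form $Z$ from each pair. Let $\hat L_X(w)$ and $\hat L_Y(w)$ be the averages of $\ell(-\langle w,Z\rangle)$ over the pairs in the two groups.

(c) Compute $\hat w=\arg\min_w\{\hat L_X(w)+\varepsilon^{10}|w|^2/2+\lambda\|w\|_1\}$.

(d) Compute $\hat\eta^A\in\arg\min_\eta\{\hat L_Y(\hat w+\eta)+\varepsilon^2\|\eta\|_1\}$.

Set $\hat\eta^A=0$ for all other cells, and whenever a group yields no pair. Output $\hat\delta_{ik}(u,v)=\langle\hat\eta^A_k,t_k(v)\rangle$ for $u\in A$.

Each block of a minimizer lies in the span of the corresponding blocks of the $Z$s. The algorithm thus solves at most $2pN$ convex programs, each with at most $p\max(n_X,n_Y)$ real variables.

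## 3. Theoretical Properties

### 3.1. The susceptibility condition

Define the susceptibility of $J$ by
$$\chi(J)=\sup_{0\le\tau\le1}\ \sup_\mu\ \|\mathrm{cov}_{P_{\tau J,\mu}}(t)\|,$$
where $\mu$ ranges over all product probability measures. We assume $p\ge2$, $s\ge1$ and the following conditions for a constant $M\ge2$.

*Condition 1.* For $0<e\le1$, each $\mathcal X_k$ has a known measurable partition into at most $(M/e)^M$ cells on which $t_k$ has diameter at most $e$.

*Condition 2.* The numbers $\|J_X\|$, $\|J_Y\|$, $\chi(J_X)$ and $\chi(J_Y)$ are at most $M$.

*Condition 3.* For every $k$, $\nu_k^Y\le M\nu_k^X$.

Condition 1 holds for alphabets of bounded size and for Hölder continuous features on cubes of bounded dimension. We take $N=\lfloor(M\varepsilon^{-15})^M\rfloor$. Condition 3 concerns one variable at a time, so the joint laws may be nearly mutually singular.

Condition 2 plays the role of an eigenvalue condition in the Gaussian model. It involves neither sparsity nor irrepresentability, as two examples show. First,
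$$\chi(J)\le(1-2\|J\|)^{-1}\qquad(\|J\|<1/2). \tag{3}$$
This is the regime of Bauerschmidt & Bodineau (2019), and a proof follows Lemma 1. It includes complete graphs with weights $\pm cp^{-1/2}$ of random sign and small $c$, whose absolute row sums diverge.

Second, take $t_k(x_k)=x_k\in\{-1,1\}$ and $J_{jk}\ge0$. Covariances are then nonnegative under every external field and are largest at zero field (Ding et al., 2023), where they increase with $\tau$ by Griffiths' inequality. Hence $\chi(J)$ is the largest eigenvalue of the zero-field covariance matrix. Condition 2 thus covers nearest-neighbour lattice ferromagnets at every temperature above the critical one, beyond the range of (3).

### 3.2. Convergence rates

In this subsection all constants depend only on $M$.

**Theorem 1.** *Assume Conditions 1–3. There are positive constants $\varepsilon_0,\kappa_1,\kappa_2,C$ with the following property. Let $\varepsilon\le\min(\varepsilon_0,d^{-1/2})$ and $\lambda=\varepsilon^{\kappa_1}s^{-1/2}$. If*
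$$n_X\ge\varepsilon^{-\kappa_2}s\log p,\qquad n_Y\ge\varepsilon^{-\kappa_2}\log p,$$
*then, with probability at least $1-1/p$,*
$$\max_i\sum_{k\ne i}\|\hat\delta_{ik}-\delta_{ik}\|_*^2\le C\varepsilon d^{1/2}.$$

Let $\hat E_\theta$ be the set of pairs $(j,k)$ for which $\|\hat\delta_{jk}\|_*$, computed with the empirical marginals of $Y$, exceeds $\theta/2$.

**Theorem 2.** *Assume Conditions 1–3, and suppose that $\|\delta_{jk}\|_*\ge\theta$ whenever $\Delta_{jk}\ne0$, where $0<\theta\le1/2$. There are constants $c,\kappa>0$ such that, with $\varepsilon=c\theta^3$ and $\lambda$ as in Theorem 1,*
$$n_X\ge\theta^{-\kappa}s\log p,\qquad n_Y\ge\theta^{-\kappa}\log p$$
*imply that $\hat E_\theta=\{(j,k):\Delta_{jk}\ne0\}$ with probability at least $1-2/p$.*

The mechanism behind these theorems can be stated without reference to the estimator. From now on, $\Sigma_X$ and $\Sigma_Y$ denote the covariance operators of $t(X)$ and $t(Y)$.

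**Theorem 3.** *Under Conditions 1–3 there are constants $C$ and $0<\gamma_0<1$ such that, for all $v\in\mathcal H$,*
$$|(\Sigma_Y-\Sigma_X)v|\le C\,(s^{1/2}\|\Sigma_Xv\|_\infty)^{\gamma_0}\,|v|^{1-\gamma_0}.$$

For Gaussian vectors with eigenvalues bounded away from zero and infinity, (1) gives this inequality with $\gamma_0=1$, because $\Delta^*$ has at most $s$ nonzero columns. In our model the covariance operators need not be invertible, and when they are, the difference of their inverses is generally dense. The inequality nevertheless holds at the same scale $s^{-1/2}$.

### 3.3. Lower bounds

**Theorem 4.** *For every $0<a<1$ there are $\theta>0$ and $s_0$ such that the following holds for $p\ge s\ge s_0$, $n_X\le s^a$ and any $n_Y$. Every estimator of the set of changed edges is wrong with probability at least $1/3$ for some pair of binary models that satisfies Conditions 1–3 with $M=2$ and has $\|\delta_{jk}\|_*\ge\theta$ at every changed edge.*

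Thus $\theta^{-\kappa}s\log p$ in Theorem 2 cannot be replaced by $C(\theta)s^a\log p$ for any fixed $a<1$. In the construction, $s-2$ variables are held constant in the second group, as in a knockout experiment.

The next result shows that the pairwise form of the baseline cannot be ignored. No method that is valid under a model for the density ratio alone can match Theorem 2.

**Proposition 1.** *There is $c>0$ such that, for all large $s$, there are pairs of laws $(P_j,P_j')$, $j=0,1$, on $\{-1,1\}^s$ with the following properties. Each $P_j$ has density between $e^{-1}$ and $e$ with respect to the uniform law, and*
$$P_j'(x)/P_j(x)\propto\exp\Big\{\sum_{k\ge3}x_k+(1-j)(1+x_1)(1+x_2)/4\Big\}.$$
*No test for $j$ based on at most $e^{cs}$ observations from each law has both error probabilities below $1/3$.*

## 4. Discussion

The results settle the exponent of $s$ under Conditions 1–3, but not the best dependence on $\theta$. The exponent $\kappa$ given by the proof is large, and the tuning parameters use upper bounds on $s$ and $M$. Algorithm 1 therefore establishes what is possible in principle, and we report no numerical experiments. Unbounded features, including the linear features of the Gaussian model, are not covered. Theorem 4 uses the fact that Condition 3 is one-sided, and we do not determine the optimal exponent under two-sided overlap.

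## Appendix: Technical proofs

### Conventions and standard facts

Until the proof of Theorem 4, $c$ and $C$ are positive constants depending only on $M$, and $\asymp$ denotes equivalence up to such constants. A model $(J,\mu)$ is *admissible* if $\|J\|\le M$ and $\chi(J)\le M$. Its *tilt* by $h\in\mathcal H$ has density proportional to $e^{\langle h,t\rangle}$ with respect to it. Tilting and fixing coordinates change only $\mu$, so they preserve admissibility.

We may assume that $J_X=\Pi J_X\Pi$ and $J_Y=\Pi J_Y\Pi$ for a block-diagonal orthogonal projection $\Pi$ of finite rank. Indeed, Condition 1 gives $\Pi t\to t$ uniformly as $\Pi$ increases to the identity. Replacing each $J$ by $\Pi J\Pi$ therefore changes all log densities and all $\delta_{jk}$ by amounts that tend to zero uniformly, and Conditions 2 and 3 eventually hold with $2M$. The estimator is unchanged, and its output is bounded for fixed tuning parameters. Since no constant below depends on $\Pi$, Theorems 1 and 3 pass to the limit.

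An admissible model $(J',\mu')$ is an *$R$-neighbour* of $(J,\mu)$ if there are a set $U$ of nodes and $h\in\mathcal H$ with $|U|+|h|^2\le R$ such that $J'-J$ vanishes outside $U\times U$ and $\mu_k'\propto e^{\langle h_k,t_k\rangle}\mu_k$ for $k\notin U$. If also $J'=J$, then
$$|E't-Et|\le CR^{1/2}. \tag{A1}$$
To see this, fix $x_U$ in one model and $x'_U$ in the other. The laws of the remaining coordinates differ by a tilt of norm at most $|h|+2M|U|^{1/2}$, and the mean is an $M$-Lipschitz function of the tilt.

We use three standard facts. Here $\partial$ is the Malliavin derivative with respect to a Brownian motion $W$ (Nualart, 2006).

(F1) Let $\Psi$ be a finite-dimensional functional of $W$ with bounded derivative, and let $\Phi$ be convex. Then $E\Phi(\Psi-E\Psi)\le E\Phi(\pi\zeta/2)$, where, given $W$, $\zeta$ is centred Gaussian with covariance $\partial\Psi(\partial\Psi)^*$. This is the inequality of Pisier (1986), extended to Wiener space by conditioning on finitely many coordinates.

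(F2) Consider linear maps $L_m$ between $L^q$ spaces of functions with values in fixed normed spaces. Suppose that their norms are at most $C\beta^m$ at $q=2$, with $\beta<1$, and at most $C^{m+1}$ at some $q_1>2$. By the Riesz–Thorin theorem (Bergh & Löfström, 1976), the sum of their norms is bounded for $q$ in an interval $[2,q_2]$ with $q_2>2$. The bound and $q_2$ depend only on $C$, $\beta$ and $q_1$.

(F3) Take $m$ independent copies of a Hilbert-valued variable whose length has sub-Gaussian norm at most $K$. For $1\le x\le m$, their mean is within $CK(x/m)^{1/2}$ of its expectation with probability at least $1-2e^{-x}$ (Pinelis, 1994).

### A representation of the covariance operator

We use stochastic localization (Eldan, 2013), in the form that Bauerschmidt & Dagallier (2024) combined with susceptibility bounds. Let $P=P_{J,\mu}$ be admissible, with covariance operator $\Sigma$. Put $Q=J+M\Pi$, so that $0\preceq Q\preceq2MI$, and define the probability measures
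$$P^{\tau,y}(dx)=\exp\{\langle y,t\rangle-\tau\langle t,Qt\rangle/2-F(\tau,y)\}P(dx)\qquad(0\le\tau\le1).$$
They are admissible, with interaction $(1-\tau)J$. Let $W$ be a Brownian motion in the range of $\Pi$, with filtration $\mathcal F_\tau$, and solve
$$dy_\tau=Q\nabla F(\tau,y_\tau)\,d\tau+Q^{1/2}dW_\tau,\qquad y_0=0.$$
Write $\Sigma_\tau=\nabla^2F(\tau,y_\tau)\preceq MI$. At $\tau=0$ this is $\Sigma$. At $\tau=1$ the measure is a product, so $D=\Sigma_1$ is block diagonal and $0\preceq D\preceq I$. Put $\bar D=ED$.

Direct differentiation gives $2\,\partial F/\partial\tau+\mathrm{tr}(Q\nabla^2F)+\langle\nabla F,Q\nabla F\rangle=0$. Differentiating twice in $y$ and applying Itô's formula, we obtain
$$d\Sigma_\tau=-\Sigma_\tau Q\Sigma_\tau\,d\tau+d(\text{martingale}). \tag{A2}$$
All coefficients are bounded, because $t$ is bounded.

On square-integrable random vectors define
$$\mathcal R\Psi=\int_0^1E(\Psi\mid\mathcal F_\tau)\,d\tau,\qquad\mathcal R_0=\mathcal R-E,$$
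and put $\mathcal K=D^{1/2}Q\mathcal RD^{1/2}$ and $\mathcal K_0=D^{1/2}Q\mathcal R_0D^{1/2}$. Then $0\preceq\mathcal K_0\preceq\mathcal K$. Finally, let $B=I+Q\Sigma$ and $T=\Sigma B^{-1}$. Here
$$B^{-1}=I-Q^{1/2}(I+Q^{1/2}\Sigma Q^{1/2})^{-1}Q^{1/2}\Sigma=I-QT,\qquad\|B^{-1}\|\le C.$$

**Lemma 1.** *There is $\beta=\beta(M)<1$ with $\|\mathcal K\|\le\beta$. For $b\in\mathcal H$, the series $V=\sum_{m\ge0}(Q\mathcal R_0D)^mb$ converges in $L^2$, and*
$$V=b+Q\mathcal R_0DV,\qquad Tb=E(DV). \tag{A3}$$
*Moreover, $T$ is self-adjoint and*
$$\bar D\preceq T\preceq\Sigma\preceq(1-\beta)^{-1}\bar D. \tag{A4}$$

*Proof.* For a bounded adapted process $u$, let $z_\tau=\int_0^\tau Q^{1/2}u$ and $\mathcal Iu=D^{1/2}z_1$. The map $\mathcal I$ extends to square-integrable adapted processes, and $\mathcal K=\mathcal I\mathcal I^*$. Put $g_\tau=u_\tau-Q^{1/2}\Sigma_\tau z_\tau$. By (A2), the drift of $\langle z_\tau,\Sigma_\tau z_\tau\rangle$ is $|u_\tau|^2-|g_\tau|^2$, so
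$$E|\mathcal Iu|^2=E\int_0^1|u|^2-E\int_0^1|g|^2.$$
Since $\dot z=Q^{1/2}g+Q\Sigma_\tau z$, Gronwall's inequality gives $\int|u|^2\le C\int|g|^2$. Hence $\|\mathcal K\|\le1-1/C=\beta$.

Let $v=B^{-1}b$, solve $\dot v_\tau=Q\Sigma_\tau v_\tau$ from $v$, and let $V$ be the value at time 1. By (A2), $\Sigma_\tau v_\tau$ is a bounded martingale, so it equals $E(DV\mid\mathcal F_\tau)$. Thus $\Sigma v=E(DV)$ and $V=v+Q\mathcal RDV$, which gives (A3). It follows that
$$D^{1/2}V=(I-\mathcal K)^{-1}D^{1/2}v=(I-\mathcal K_0)^{-1}D^{1/2}b .$$
Substitution in (A3) gives the series. Also, $\Sigma=E\,D^{1/2}(I-\mathcal K)^{-1}D^{1/2}$, and the same formula holds for $T$ with $\mathcal K_0$. This proves (A4). ∎

The second paragraph of the proof uses only $\|\mathcal K\|<1$. If $\|J\|<1/2$, take $Q=J+\|J\|\Pi$. Then $\|\mathcal K\|\le2\|J\|$ without any assumption on $\chi$, and (A4), applied to each $\tau J$ and $\mu$, gives (3).

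### Estimates above the exponent two

The operator $Q$ need not have bounded norm on $\ell_q$, but multiplication by $Q$ is bounded on Schatten classes. We therefore pass to derivatives and return by (F1). The gain of integrability by a perturbation argument follows the idea of Meyers (1963).

For $z\in\mathcal H_k$ let $[z]=\sup_u|\langle z,t_k(u)\rangle|$, so that $|D_k^{1/2}z|\le[z]\le|z|$. For a random vector let $[\Psi]_q=(E\sum_k[\Psi_k]^q)^{1/q}$.

**Lemma 2.** *There is $q=q(M)>2$ such that, for every admissible model, all $a,b\in\mathcal H$ and all $\sigma>0$,*
$$[V]_q\le C\|b\|_q,\qquad\|(T+\sigma I)^{-1}a\|_q\le C\sigma^{-1}\|a\|_q .$$

*Proof.* Write $V_m=(Q\mathcal R_0D)^mb$. For $m\ge1$ we have $V_m=Q\mathcal R_0D^{1/2}\mathcal K_0^{m-1}D^{1/2}b$, so
$$[V_m]_2\le C\beta^m\|\bar D^{1/2}b\|_2. \tag{A5}$$
Let $\mathcal S(\Psi)=(E\|\partial\Psi\|_{S_4}^4)^{1/4}$, where $\|G\|_{S_4}^4=\mathrm{tr}\{(GG^*)^2\}$. We need three estimates.

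First, $\partial E(\Psi\mid\mathcal F_\tau)$ is $E(\partial\Psi\mid\mathcal F_\tau)$ composed with restriction to $[0,\tau]$. Hence $\mathcal S(Q\mathcal R_0\Psi)\le2M\mathcal S(\Psi)$.

Second, Gronwall's inequality gives $\|\partial y_1\|\le C$, as for the Brownian transport map of Mikulincer & Shenfeld (2024). The derivative of $D_kz$ with respect to the $k$th block of $y_1$ is the third central moment
$$\Theta_k(z)=E^{1,y_1}(\langle z,\bar t_k\rangle\,\bar t_k\otimes\bar t_k),$$
where $\bar t_k$ is $t_k$ centred under $P^{1,y_1}$. Its trace norm is at most $4|D_k^{1/2}z|$. Since $\partial(D\Psi)=D\,\partial\Psi+\mathrm{diag}\{\Theta_k(\Psi_k)\}\,\partial y_1$,
$$\mathcal S(D\Psi)\le\mathcal S(\Psi)+C\Big(E\sum_k|D_k^{1/2}\Psi_k|^4\Big)^{1/4}. \tag{A6}$$

Third, $[\Psi-E\Psi]_4\le C\mathcal S(\Psi)$ for $\Psi$ as in (F1). Indeed, let $G_k$ be the $k$th diagonal block of $\partial\Psi(\partial\Psi)^*$. Given $W$, the Gaussian process $u\mapsto\langle\zeta_k,t_k(u)\rangle$ has variance at most $\|G_k\|$, and its increments have variance at most $\|G_k\|\,|t_k(u)-t_k(u')|^2$. Condition 1, Dudley's entropy bound and Gaussian concentration give $E([\zeta_k]^4\mid W)\le C\|G_k\|^2$. The claim follows from (F1) and $\sum_k\|G_k\|^2\le\|\partial\Psi\|_{S_4}^4$.

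For $m\ge1$, $V_m$ has mean zero and lies in the range of $\Pi$. By induction it is bounded and has a bounded derivative. The three estimates therefore give $\mathcal S(V_{m+1})\le C\mathcal S(V_m)$.

To start the recursion, put $f=\langle b_k,D_kb_k\rangle$. Since $|\bar t_k|\le2$, we have $|\partial f|\le Cf$. Either $f$ vanishes identically, or (F1) applied to $\log f$ gives $Ef^2\le C\exp(2E\log f)\le C(Ef)^2$. By (A6), $\mathcal S(V_1)\le C\|\bar D^{1/2}b\|_4$, and so $[V_m]_4\le C^{m+1}\|\bar D^{1/2}b\|_4$. With (A5) and (F2), this yields $q_1>2$ such that
$$[V-b]_q\le C\|\bar D^{1/2}b\|_q\qquad(2\le q\le q_1). \tag{A7}$$
The first assertion follows.

For the second, let $H=\bar D+\sigma I$ and $\tilde T=H^{-1/2}(T+\sigma I)H^{-1/2}$. By (A4), $I\preceq\tilde T\preceq(1-\beta)^{-1}I$. By (A3), $(T+\sigma I)b=Hb+E\{D(V-b)\}$. The Cauchy–Schwarz inequality gives
$$|H_k^{-1/2}E(D_k\Psi_k)|\le(E\langle\Psi_k,D_k\Psi_k\rangle)^{1/2}\le(E[\Psi_k]^{q_1})^{1/q_1}.$$With (A7), this shows that $\tilde T$ has norm at most $C$ on $\ell_{q_1}$, uniformly in $\sigma$. Apply (F2) to
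$$\tilde T^{-1}=(1-\beta)\sum_{m\ge0}\{I-(1-\beta)\tilde T\}^m .$$
For some $q\in(2,q_1]$, the norm of $\tilde T^{-1}$ on $\ell_q$ is at most $C$. Finally, $H^{-1/2}$ is block diagonal with norm at most $\sigma^{-1/2}$. ∎

Fix this $q$, and put $\gamma=1-2/q$.

### Comparison of neighbouring models

**Lemma 3.** *If $P'$ is an $R$-neighbour of $P$, then $|(\Sigma'-\Sigma)B^{-1}b|\le CR^{\gamma/2}\|b\|_q$ for all $b$.*

*Proof.* Suppose first that $J'=J$, and drive both localization processes by the same $W$. By (A1), $|\nabla F'(\tau,y)-\nabla F(\tau,y)|\le CR^{1/2}$ for all $\tau$ and $y$. Gronwall's inequality gives $|y_1'-y_1|\le CR^{1/2}$.

Put $e_k=1$ for $k\in U$, and $e_k=\min(1,|y'_{1k}+h_k-y_{1k}|)$ otherwise. Then $\sum_ke_k^2\le CR$, and the bound on $\Theta_k$ gives $|(D_k'-D_k)z|\le Ce_k[z]$. Since $e_k\le1$ and $1/2=\gamma/2+1/q$, Hölder's inequality and Lemma 2 give
$$\|(D'-D)V\|_{L^2}\le C\Big(E\sum_ke_k^{2/\gamma}\Big)^{\gamma/2}[V]_q\le CR^{\gamma/2}\|b\|_q.$$
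By (A3), $\Psi=D'V'-DV$ satisfies $(I-D'Q\mathcal R_0)\Psi=(D'-D)V$. The operator on the left has inverse
$$I+D'^{1/2}(I-\mathcal K_0')^{-1}D'^{1/2}Q\mathcal R_0,$$
whose norm is at most $C$. As $E\Psi=(T'-T)b$,
$$|(T'-T)b|+|(B'^{-1}-B^{-1})b|\le CR^{\gamma/2}\|b\|_q. \tag{A8}$$

For general $J'$, let $\mu^0$ agree with $\mu$ outside $U$ and be a point mass on $U$. The models $(J,\mu^0)$ and $(J',\mu^0)$ have the same law. Their common covariance $\Sigma^0$ satisfies $(J'-J)\Sigma^0=0$, so they also have the same $B$ and $T$. Passing through these two models proves (A8) in general. The lemma follows from
$$(\Sigma'-\Sigma)B^{-1}=T'-T+\Sigma'(B^{-1}-B'^{-1}).\qquad∎$$

**Lemma 4.** *Let $P$ be admissible, let $\sigma>0$, and suppose that $(\Sigma+\sigma I)r=a+\sigma\omega$. Put $K=|\omega|+|\Sigma r|$. Then $r=\rho+\rho'$, where*
$$|\rho'|\le CK,\qquad\langle\rho',\Sigma\rho'\rangle\le C\sigma K^2,\qquad\|\Sigma\rho\|_\infty\le C\|a\|_q,$$
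*and $|(\Sigma'-\Sigma)\rho|\le C\sigma^{-1}R^{\gamma/2}\|a\|_q$ for every $R$ and every $R$-neighbour of $P$.*

*Proof.* We have $(T+\sigma I)Br=a+\sigma f$ with $f=\omega+Q\Sigma r$. Put
$$b=(T+\sigma I)^{-1}a,\quad b'=\sigma(T+\sigma I)^{-1}f,\quad\rho=B^{-1}b,\quad\rho'=B^{-1}b'.$$
Then $|b'|\le|f|$ and $|\Sigma\rho'|=|Tb'|\le\sigma|f|$, which gives the first two bounds. Since $\Sigma\rho=a-\sigma b$, the other two follow from Lemmas 2 and 3. ∎

Define $\|v\|_X^2=\sum_k\mathrm{var}\langle v_k,t_k(X_k)\rangle$, and define $\|v\|_Y$ similarly. Condition 3 gives $\|v\|_Y^2\le M\|v\|_X^2$.

**Lemma 5.** *We have $\langle v,\Sigma_Xv\rangle\asymp\|v\|_X^2$. If $v_i=0$, the same equivalence holds for the covariance of any tilt, of norm at most $C$, of a conditional law of $X$ given $X_i$. The same statements hold for $Y$.*

*Proof.* By (A4), the covariance of every admissible model is equivalent to its block diagonal. It remains to compare univariate marginals.

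Up to a constant, a tilt by $h$ multiplies the marginal of $x_k$ by
$$E(e^{\langle h,t\rangle}\mid x_k)=\exp\int_0^1\langle h,E^{zh}(t\mid x_k)\rangle\,dz,$$
where $E^{zh}$ refers to the tilt by $zh$. By (A1) with $U=\{k\}$, the exponent varies by at most $C|h|$ as $x_k$ varies. Bounded tilts therefore change the marginal densities, and hence the marginal variances, by bounded factors. The conditional laws of the other coordinates given $X_i$ are bounded tilts of one another, and their unconditional law is a mixture of these. ∎

### Proof of Theorem 3

Let $|v|=1$ and $x=s^{1/2}\|\Sigma_Xv\|_\infty$. Apply Lemma 4 to the law of $X$, with $r=\omega=v$ and $a=\Sigma_Xv$. The law of $Y$ is an $s$-neighbour, and $\|a\|_q\le\|a\|_\infty^\gamma|a|^{1-\gamma}$. Thus $|(\Sigma_Y-\Sigma_X)\rho|\le C\sigma^{-1}x^\gamma$. By Lemma 5, $|\Sigma_X\rho'|+|\Sigma_Y\rho'|\le C\sigma^{1/2}$. Take $\sigma=x^{2\gamma/3}$, or let $\sigma\to0$ if $x=0$. This proves the theorem with $\gamma_0=\gamma/3$. ∎

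### Proof of Theorem 1

Take $\kappa_1=30/\gamma$, $\varepsilon_0$ small and $\kappa_2$ large.

**(a) The cells.** By Hoeffding's inequality, with probability at least $1-1/(4p)$, every cell frequency in both groups is within $\varepsilon^2/(4MN)$ of its expectation. Fix $i$, and condition on the cells containing the observed $i$th coordinates, assuming that these bounds hold for node $i$.

The discarded cells have total $\nu_i^Y$-probability at most $2\varepsilon$. By Condition 3, a kept cell $A\ne A_0$ yields $m_X\ge\varepsilon n_X/(2MN)$ and $m_Y\ge\varepsilon n_Y/N$ pairs. These pairs are independent, and identically distributed within each group. For $\kappa_2$ large enough,
$$e_X=\{\log(pN)/m_X\}^{1/2}\le\varepsilon^{22}\lambda,\qquad e_Y=\{\log(pN)/m_Y\}^{1/2}\le\varepsilon^9 .$$
We use four concentration bounds for each $(i,A)$, choosing their constants so that each fails with probability at most $(pN)^{-10}$. The total failure probability is then at most $1/(2p)$.

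Fix $u\in A$ and $u_0\in A_0$, and define $\omega_X$ and $\omega_Y$ by (2). Both have norm at most $2M$. From here on, the $i$th blocks of all vectors are set to zero. This is harmless, because $x_i$ is fixed in every model below.

**(b) The population loss.** In either group, take the conditional law given $x_i=u_0$ and tilt it by $\omega/2$. Let $G$ be the cumulant generating function of $t$ under this model, and put $\Gamma(r)=G(r/2)+G(-r/2)$. Let $Z^\circ$ be the version of $Z$ with exact conditioning on $u$ and $u_0$. Then
$$L(w)=Ee^{-\langle w,Z^\circ\rangle}=\exp\{\Gamma(\omega-w)-\Gamma(\omega)\},\qquad-\nabla L(w)=L(w)\nabla\Gamma(\omega-w). \tag{A9}$$

Given their $i$th coordinates, the two members of a pair follow tilts $h,h'$ of this model with $|h|,|h'|\le C$. The conditional value of $\log Ee^{\langle v,Z\rangle}$ is
$$G(h+v/2)-G(h)+G(h'-v/2)-G(h').$$
By Taylor's formula, this is at most $C\varsigma+\varsigma^2$ if $\langle v,\nabla^2G\,v\rangle\le\varsigma^2$ on the ball of radius $C+|v|$. In particular, $\langle v,Z\rangle$ and $\langle v,Z^\circ\rangle$ have sub-Gaussian norm at most $C|v|$. The conditional mean of $Z$ is $\{\nabla G(h)-\nabla G(h')\}/2$, so Lemma 5 also gives
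$$E\langle v,Z\rangle^2\asymp\|v\|_X^2\ \text{ in group 1},\qquad E\langle v,Z\rangle^2\asymp\|v\|_Y^2\ \text{ in group 2}. \tag{A10}$$

**(c) A comparison point.** Let $\Sigma=\nabla^2G_X(0)$ and
$$L^\circ(w)=\exp\{\langle\omega_X-w,\Sigma(\omega_X-w)\rangle/4-\Gamma_X(\omega_X)\}.$$
Let $w^\circ$ minimize the strongly convex function $L^\circ(w)+\varepsilon^{10}|w|^2/2+\lambda\|w\|_1$, and put $r=\omega_X-w^\circ$. Comparison with $w=0$ gives
$$\langle r,\Sigma r\rangle\le C,\qquad|w^\circ|\le C\varepsilon^{-5},\qquad\|w^\circ\|_1\le C/\lambda .$$
With $\alpha=L^\circ(w^\circ)/2\asymp1$ and a subgradient $\xi$ of $\|\cdot\|_1$ at $w^\circ$, the optimality condition is
$$\alpha\Sigma r=\varepsilon^{10}w^\circ+\lambda\xi. \tag{A11}$$

Apply Lemma 4 with $\sigma=\varepsilon^{10}/\alpha$ and $a=\lambda\xi/\alpha$. Here $\|a\|_\infty\le C\lambda$ and, by (A11), $|a|\le C$. Hence $\|a\|_q\le C\lambda^\gamma$. Every tilt of norm at most $C\varepsilon^{-5}$ of either model in (b) is a $Cs\varepsilon^{-10}$-neighbour of the model for group 1. We obtain $r=\rho+\rho'$ with $|\rho'|\le C$, $\|\rho'\|_X\le C\varepsilon^5$ and
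$$\|\Sigma\rho\|_\infty+|\{\nabla^2G(h)-\Sigma\}\rho|\le C\varepsilon^{15}\qquad(G=G_X,G_Y;\ |h|\le C\varepsilon^{-5}). \tag{A12}$$

Since $|\rho|\le C\varepsilon^{-5}$ and $\langle\rho,\Sigma\rho\rangle\le C$, it follows that $\langle\rho,\nabla^2G(h)\rho\rangle\le C$ on this ball. By (b) and the Cauchy–Schwarz inequality, in both groups,
$$E\exp(32|\langle w,Z\rangle|)+E\exp(32|\langle w,Z^\circ\rangle|)\le C\qquad(|w+\rho|\le C).$$

Let $g(w)=E\{\ell'(-\langle w,Z\rangle)Z\}$, and let $\hat g=-\nabla\hat L$ be its empirical version. For the same $w$,
$$|g(w)+\nabla L(w)|\le C\varepsilon^{15}. \tag{A13}$$
Indeed, $|\ell'(z)-e^z|\le2\varepsilon^{15}e^{16|z|}$. Also, the law of a pair is a mixture of tilts, of norm at most $C\varepsilon^{15}$, of the exactly conditioned law. Its chi-squared divergence from that law is therefore at most $C\varepsilon^{30}$. Both errors are then bounded by the Cauchy–Schwarz inequality.

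**(d) The first fit.** For $0\le z\le1$, integrate $\nabla^2\Gamma_X$ from $0$ to $z\rho'$ and then to $zr$. Use Lemma 5 on the first segment and (A12) on the second. For every $v$, this gives
$$|\langle\nabla\Gamma_X(zr)-z\Sigma r/2,v\rangle|\le C\varepsilon^5\|v\|_X+C\varepsilon^{15}|v| .$$
Taking $v=r$ and integrating in $z$ yields $|\Gamma_X(r)-\langle r,\Sigma r\rangle/4|\le C\varepsilon^5$. By (A9) and (A13),
$$|\langle g_X(w^\circ)-\alpha\Sigma r,v\rangle|\le C\varepsilon^5\|v\|_X+C\varepsilon^{15}|v|. \tag{A14}$$
Since $|\ell'(z)|\le1+|z|/\varepsilon$ and $\|Z\|_\infty\le1$, (F3) gives $\|\hat g_X(w^\circ)-g_X(w^\circ)\|_\infty\le C\varepsilon^{-6}e_X$.

Now let $v=\hat w-w^\circ$. As $\hat L_X\ge0$ and $\hat L_X(0)=1$, we have $|v|\le C\varepsilon^{-5}$ and $\|v\|_1\le C/\lambda$. Write $\hat E$ for the average over pairs. Optimality of $\hat w$, the bound $\ell''\ge\varepsilon$, (A11) and (A14) imply
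$$(\varepsilon/2)\hat E\langle v,Z\rangle^2\le\langle\hat g_X(w^\circ)-\alpha\Sigma r,v\rangle\le C\varepsilon^5\|v\|_X+C\varepsilon^{10}. \tag{A15}$$

The function $\varphi(z)=\min(z^2,\varepsilon^{-28})$ is $2\varepsilon^{-14}$-Lipschitz and vanishes at zero. Symmetrization, contraction (Ledoux & Talagrand, 1991) and the bounded differences inequality give
$$\sup_{\|v'\|_1\le C/\lambda}|(\hat E-E)\varphi(\langle v',Z\rangle)|\le C\varepsilon^{-14}e_X/\lambda\le C\varepsilon^8 .$$
Moreover, $E\{\langle v,Z\rangle^2-\varphi(\langle v,Z\rangle)\}\le C\varepsilon^{28}|v|^4\le C\varepsilon^8$. By (A10), $\hat E\langle v,Z\rangle^2\ge c\|v\|_X^2-C\varepsilon^8$. Together with (A15), this proves $\|v\|_X\le C\varepsilon^4$.

**(e) The second fit.** Put $\eta^*=\omega_Y-\omega_X$, so that $\|\eta^*\|_1\le4Md^{1/2}$. We have
$$\hat w+\eta^*=\omega_Y-\rho+(v-\rho'),\qquad\|v-\rho'\|_Y\le C\varepsilon^4 .$$
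By (A12), $\|\nabla\Gamma_Y(\rho)\|_\infty\le C\varepsilon^{15}$. Thus (A9) and (A13) give $\|g_Y(\omega_Y-\rho)\|_\infty\le C\varepsilon^{15}$. Since $\ell'$ is $\varepsilon^{-1}$-Lipschitz, (A10) gives $\|g_Y(\hat w+\eta^*)\|_\infty\le C\varepsilon^3$. Applying (F3) conditionally on the first sample,
$$\|\hat g_Y(\hat w+\eta^*)\|_\infty\le C\varepsilon^3+C\varepsilon^{-6}e_Y\le\varepsilon^2/2 .$$
Optimality of $\hat\eta^A$ now yields
$$\hat E\langle\hat\eta^A-\eta^*,Z\rangle^2\le\varepsilon(3\|\eta^*\|_1-\|\hat\eta^A\|_1).$$
In particular, $\|\hat\eta^A\|_1\le Cd^{1/2}$. By (F3), every block of $(\hat E-E)(Z\otimes Z)$ has Hilbert–Schmidt norm at most $Ce_Y$. With (A10) and $\varepsilon d^{1/2}\le1$, we conclude that
$$\|\hat\eta^A-\eta^*\|_Y^2\le C\varepsilon d^{1/2}+Cde_Y\le C\varepsilon d^{1/2}.$$

**(f) Conclusion.** Use the same $u_0$ for all cells, and let $A(u')$ be the cell containing $u'$. Since $\|\cdot\|_*$ ignores main effects,
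$$\sum_{k\ne i}\|\hat\delta_{ik}-\delta_{ik}\|_*^2\le\int\big\|\hat\eta^{A(u')}-\Delta_{\cdot i}\{t_i(u')-t_i(u_0)\}\big\|_Y^2\,\nu_i^Y(du').$$
On kept cells, including $A_0$, the integrand is at most $C\varepsilon d^{1/2}+C\varepsilon^{30}$. On the discarded cells it is at most $C$, and these have probability at most $2\varepsilon$. ∎

### Proof of Theorem 2

We have $\sum_k\|\delta_{ik}\|_*^2\le E|\Delta_{\cdot i}t_i(Y_i)|^2\le4M^2$. We may therefore take $d=4M^2/\theta^2$, and then $\varepsilon d^{1/2}=2Mc\theta^2$. For small $c$ and large $\kappa$, Theorem 1 gives $\|\hat\delta_{ik}-\delta_{ik}\|_*\le\theta/8$ for all pairs. Next,
$$\|\hat\delta_{ik}\|_*^2=\frac12\sum_{A,A'}\nu_i^Y(A)\nu_i^Y(A')\,\langle\hat\eta_k^A-\hat\eta_k^{A'},\Sigma_{Y,kk}(\hat\eta_k^A-\hat\eta_k^{A'})\rangle .$$
On the event in the proof of Theorem 1, $|\hat\eta^A|^2\le Cd$, and the errors in the cell frequencies of each node sum to at most $\varepsilon^2$. By (F3), with probability at least $1-1/p$, every $\Sigma_{Y,kk}$ is estimated to within $\varepsilon^2$ in norm. The empirical version of the last display therefore differs from it by at most $Cd\varepsilon^2\le\theta^2/64$. Each empirical seminorm is then within $\theta/4$ of $\|\delta_{ik}\|_*$, which proves the theorem. ∎

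### Proof of Theorem 4

We match moments using low-rank Gaussian priors, an idea used for linear regression by Verzelen & Gassiat (2018). Constants may now depend on $a$, and limits are taken as $s\to\infty$. It suffices to treat $n_X=n=\lfloor s^a\rfloor$. Take $t_j(x_j)=x_j\in\{-1,1\}$, and let the variables with index above $s$ be independent and uniform in both groups.

Fix an integer $k>2a/(1-a)$ and small distinct positive numbers $\alpha_1,\ldots,\alpha_k$. Partial fractions in $1/w$ give real numbers $c_l$ with
$$\sum_{l=1}^k\frac{c_lw}{1+\alpha_lw}=1-\frac{(1-w)^k}{\prod_l(1+\alpha_lw)}. \tag{A16}$$
Put $b_{0l}=\{\theta\max(c_l,0)\}^{1/2}$ and $b_{1l}=\{\theta\max(-c_l,0)\}^{1/2}$. Write $m=s-2$, $y=x_1+x_2$ and $z=(x_3,\ldots,x_s)$. Under hypothesis $j\in\{0,1\}$, and given $\xi_1,\ldots,\xi_k\in\mathbb R^m$, let $X$ have density proportional to $e^{H_j}$ with respect to the uniform law $\mathsf U$, where
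$$H_j(x)=j\theta y^2/2+\sum_l\{b_{jl}\,y\langle\xi_l,z\rangle-\alpha_l\langle\xi_l,z\rangle^2/2\}.$$
Then $J_{X,12}=j\theta$. Every marginal of $X$ is uniform, because $H_j$ is even.

Obtain $J_Y$ by setting this edge to zero. Fix $Y_3=\cdots=Y_s=1$, and choose $\mu_1^Y$ and $\mu_2^Y$ so that $(Y_1,Y_2)$ is uniform. The law of $Y$ then depends on neither $j$ nor $\xi$, and $\|\delta_{12}\|_*=j\theta$. Choose the $\alpha_l$, and then $\theta$, so small that $\|J_X\|,\|J_Y\|\le1/4$ whenever $\max_l|\xi_l|\le2$. For such $\xi$, (3) shows that Conditions 1–3 hold with $M=2$.

Let $\pi$ make the $\xi_l$ independent $N(0,I/m)$. Under hypothesis $j$, use the prior proportional to $(E_{\mathsf U}e^{H_j})^n\pi(d\xi)$. The joint law of $\xi$ and the sample then has density proportional to $\exp\{\sum_{i\le n}H_j(x^{(i)})\}$ with respect to $\pi\otimes\mathsf U^n$.

By Jensen's inequality, its normalizing constant is at least $e^{-Cn}$. Also, $E_{\mathsf U}e^{2H_j}\le\exp\{C(1+\sum_l|\xi_l|^2)\}$. As $n/m\to0$, the normalized density has second moment at most $e^{C_1n}$. Hence any event with $\pi\otimes\mathsf U^n$-probability at most $2e^{-(C_1+1)n}$ has probability $o(1)$ under both hypotheses.

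Let $\Lambda$ be the $n\times n$ matrix with entries $\langle z^{(i)},z^{(i')}\rangle/m$. The preceding observation applies to the event $\max_l|\xi_l|>2$. By Theorem 4.6.1 of Vershynin (2018), it also applies to $\|\Lambda-I\|>C(n/m)^{1/2}$ for $C$ large.

With $\mathbf y=(y^{(1)},\ldots,y^{(n)})^T$, integration over $\xi$ shows that the density of the sample is proportional to
$$\prod_l\det(I+\alpha_l\Lambda)^{-1/2}\exp\Big[\frac12\,\mathbf y^T\Big\{j\theta I+\sum_lb_{jl}^2\Lambda(I+\alpha_l\Lambda)^{-1}\Big\}\mathbf y\Big].$$
The determinants do not depend on $j$. By (A16), the log likelihood ratio differs from a constant by at most $2\theta n\|\Lambda-I\|^k$. On an event of probability $1-o(1)$ under both hypotheses, this is at most $Cn(n/m)^{k/2}=o(1)$.

The constant therefore tends to zero, and so does the total variation distance between the two laws of the sample. Both priors give probability $1-o(1)$ to models satisfying the conditions. Every estimator thus has worst-case error probability at least $1/2-o(1)$. ∎

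### Proof of Proposition 1

Let $K(x)=\sum_{k\ge3}x_k$ and $\phi(x)=1\{x_1=x_2=1,\ K(x)\ge s/2\}$. Take $P_j\propto e^{j\phi}$, and define $P_j'$ by the stated ratio. The unnormalized densities of $P_0$ and $P_1$ agree unless $K\ge s/2$. Those of $P_0'$ and $P_1'$ agree unless $K<s/2$. In both cases they differ by a factor of at most $e$.

The variables $x_3,\ldots,x_s$ are independent, with mean $0$ under $P_0$ and mean $\tanh1>1/2$ under $P_0'$. By Hoeffding's inequality, both total variation distances are at most $Ce^{-c's}$ for some $c'>0$. The result follows for any $c<c'$. ∎

## References

Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. *Manag. Sci.* **67**.

Bauerschmidt, R. & Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* **276**.

Bauerschmidt, R. & Dagallier, B. (2024). Log-Sobolev inequality for near critical Ising models. *Commun. Pure Appl. Math.* **77**.

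Bergh, J. & Löfström, J. (1976). *Interpolation Spaces: An Introduction*. Springer.

Ding, J., Song, J. & Sun, R. (2023). A new correlation inequality for Ising models with external fields. *Prob. Theory Rel. Fields* **186**.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**.

Fazayeli, F. & Banerjee, A. (2016). Generalized direct change estimation in Ising model structure. arXiv:1606.05302.

Gangrade, A., Nazer, B. & Saligrama, V. (2020). Limits on testing structural changes in Ising models. arXiv:2011.03678.

Ideker, T. & Krogan, N. J. (2012). Differential network biology. *Mol. Syst. Biol.* **8**.

Kim, B., Liu, S. & Kolar, M. (2021). Two-sample inference for high-dimensional Markov networks. *J. R. Statist. Soc.* B **83**.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Am. Statist. Assoc.* **86**.

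Li, S., Cai, T. T. & Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Statist. Soc.* B **84**.

Liu, S., Suzuki, T., Relator, R., Sese, J., Sugiyama, M. & Fukumizu, K. (2017). Support consistency of direct sparse-change learning in Markov networks. *Ann. Statist.* **45**.

Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* **17**.

Mikulincer, D. & Shenfeld, Y. (2024). The Brownian transport map. *Prob. Theory Rel. Fields* **190**.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Prob.* **22**.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer.

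Sun, S., Kolar, M. & Xu, J. (2015). Learning structured densities via infinite dimensional exponential families. *Adv. Neural Info. Proces. Syst.* **28**.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N. & Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**.

Vuffray, M., Misra, S., Lokhov, A. & Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *Adv. Neural Info. Proces. Syst.* **29**.

Xu, P. & Gu, Q. (2016). Semiparametric differential graph models. *Adv. Neural Info. Proces. Syst.* **29**.

Yang, Z., Ning, Y. & Liu, H. (2018). On semiparametric exponential family graphical models. *J. Mach. Learn. Res.* **19**.

Yuan, H., Xi, R., Chen, C. & Deng, M. (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika* **104**. arXiv:1511.09188.

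Zhao, B., Ma, C. & Kolar, M. (2024). Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.

Zhao, S. D., Cai, T. T. & Li, H. (2014). Direct estimation of differential networks. *Biometrika* **101**.
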